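# A short convergence proof for idealized online multimodal dictionary learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem of Traoré, Berar and Rakotomamonjy for online multimodal dictionary learning. The theorem concerns an idealized block coordinate descent in which each block is updated from an infinite stream of samples. It assumes independent samples from a compactly supported law, compact constraint sets, unique sparse codes, interior outer iterates and vanishing outer steps. Its conclusion is that the dictionaries almost surely approach the set of stationary points of the expected loss. Our proof consists of a variance bound, a telescoping sum and a first-passage argument. It uses no uniform law of large numbers, no martingale convergence theorem, and no Lipschitz estimate on the codes or the iterates. For convex constraint sets, a separate argument allows all block updates to reuse one stream.

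*Keywords:* tensor, online dictionary learning, block coordinate descent, stochastic majorization-minimization

## 1. Introduction

Multimodal dictionary learning represents tensors by sparse cores and one dictionary per mode. Traoré, Berar and Rakotomamonjy [1] introduced an online method for this task, called *OTL*. Their main result states that an idealized form of the method approaches the stationary points of the expected loss. The difficulty lies in the update of a single dictionary, which minimizes a running average of quadratic surrogates built from outdated codes.

The existing analyses of such updates fall into two families. The first compares the surrogate with the empirical loss, and the empirical loss with the expected loss. It originates with Mairal, Bach, Ponce and Sapiro [2] and is followed in [1]. That proof combines a Donsker bound, the Glivenko–Cantelli theorem, the convergence of quasi-martingales, a lemma on slowly varying series, and Lipschitz estimates for the iterates and the codes. Mairal [3] and Razaviyayn, Sanjabi and Luo [4] extend the approach to general surrogates on convex sets, and Lyu and coauthors [5, 6, 7] to Markovian data and tensor models. All of these works pass through the empirical loss.

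The second family regards the coefficients of the surrogate as a finite-dimensional stochastic approximation. This viewpoint comes from the EM algorithm [8, 9] and is developed for majorization-minimization in [10, 11]. Almost sure convergence is then drawn from general stochastic approximation theorems, which need further hypotheses. For instance, [11] assumes a continuously differentiable minimizer map and a Sard-type condition, neither of which is assumed in [1].

In this paper, the surrogate is compared directly with the expected loss. We borrow the one-step inequality for the minimal surrogate value and the final tangency argument from [2, 3, 4], and the coefficient viewpoint from [8, 9, 10]. Our first-passage argument is a variant of the series lemma of [2]. The saving comes from estimating both the noise and the slow variation on the coefficient vector, where each estimate takes one line. We have not found this combination in the literature. The contributions are as follows:

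1. We give a self-contained proof of the theorem of [1], under its hypotheses (Section 4). The only probabilistic facts used are the orthogonality of martingale differences and the finiteness of integrable random variables.
2. For convex constraint sets, we show that the theorem still holds when the block updates share their samples (Section 5). The conditioning argument of [1] does not cover this case.

## 2. Notations

The mode-$n$ product is written $\times_n$. The norm $\|\cdot\|$ is the Frobenius norm, for matrices, tensors and tuples of matrices, and $\|\cdot\|_1$ is the entrywise $\ell_1$ norm. A tuple of dictionaries is denoted by $\mathbf A=(A^{(1)},\dots,A^{(N)})$, with $A^{(n)}\in\mathbb R^{I_n\times J_n}$. The gradient with respect to $A^{(n)}$ is denoted by $\nabla_n$.

## 3. Multimodal dictionary learning

### 3.1. The problem

Let $\mathbb P$ be a law on $\mathbb R^{I_1\times\dots\times I_N}$ with support $\mathbb S$. The cores range over a set $\mathbb K_{\mathcal G}\subset\mathbb R^{J_1\times\dots\times J_N}$ and the dictionaries over $\mathbb K=\mathbb K_1\times\dots\times\mathbb K_N$. Fix $\alpha>0$ and $0<\theta<1$, put $\lambda=\alpha(1-\theta)$, and define

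$$F(\mathcal X,\mathcal G,\mathbf A)=\frac12\|\mathcal X-\mathcal G\times_1A^{(1)}\cdots\times_NA^{(N)}\|^2+\alpha\theta\|\mathcal G\|_1+\frac\lambda2\|\mathbf A\|^2 .$$

The loss and the expected loss are

$$l(\mathcal X,\mathbf A)=\min_{\mathcal G\in\mathbb K_{\mathcal G}}F(\mathcal X,\mathcal G,\mathbf A),\qquad f(\mathbf A)=\mathbb E_{\mathcal X\sim\mathbb P}\,l(\mathcal X,\mathbf A).$$

The minimizing core, or sparse code, is denoted by $\mathcal G(\mathcal X,\mathbf A)$.

### 3.2. Algorithm

We recall the scheme analysed in [1, Section 4 and Appendices B–D]. It starts from $\mathbf A_1\in\mathbb K$. For $k=1,2,\dots$, it computes $A^{(1)}_{k+1},\dots,A^{(N)}_{k+1}$ in this order. We call the computation of one such block a *run*. During the run $(k,n)$ the other blocks are frozen, and we write

$$[D]=(A^{(1)}_{k+1},\dots,A^{(n-1)}_{k+1},\,D,\,A^{(n+1)}_k,\dots,A^{(N)}_k).$$

The run starts from some $D_0\in\mathbb K_n$ and reads samples $\mathcal X_1,\mathcal X_2,\dots$. For $t\ge1$ it sets

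$$q_t(D)=F\big(\mathcal X_t,\mathcal G(\mathcal X_t,[D_{t-1}]),[D]\big),\qquad g_t=\frac1t\sum_{i=1}^tq_i,\qquad D_t\in\arg\min_{\mathbb K_n}g_t .$$

In [1], $g_t$ and $D_t$ are called $\widehat f_{n,t}$ and $\mathbf A^{(n)}_{k+1,t}$. Expanding the square gives

$$g_t(D)=\tfrac12\operatorname{Tr}\big((\xi_t+\lambda I)D^TD\big)-\operatorname{Tr}(D\eta_t)+c_t,\qquad \xi_t\succeq0. \tag{1}$$

If $D_t$ converges, the output $A^{(n)}_{k+1}$ is its limit. Otherwise, one takes an accumulation point $(\tilde\xi,\tilde\eta)$ of $(\xi_t,\eta_t)$, and the output is a minimizer over $\mathbb K_n$ of

$$\widehat f_\infty(D)=\tfrac12\operatorname{Tr}\big((\tilde\xi+\lambda I)D^TD\big)-\operatorname{Tr}(D\tilde\eta).$$

**Remark 1.** The formula for $\widehat f_\infty$ in [1] has $\lambda/2$ in place of $\lambda$. We use the coefficient dictated by (1). That formula also leaves the constraint $D\in\mathbb K_n$ implicit. Under Assumption V below, the constrained and unconstrained minimizers coincide.

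## 4. Theoretical result

The assumptions are numbered as in [1, Appendix C].

- *Assumption I.* The support $\mathbb S$ is compact. Each sample has law $\mathbb P$ and is independent of everything drawn or computed before it. Starting points, minimizers and accumulation points are chosen measurably from the information already available. This spells out the independence used in [1, Appendix F.3].
- *Assumption II.* The sets $\mathbb K_{\mathcal G},\mathbb K_1,\dots,\mathbb K_N$ are nonempty and compact.
- *Assumption III.* The code $\mathcal G(\mathcal X,\mathbf A)$ is unique for all $\mathcal X\in\mathbb S$ and $\mathbf A\in\mathbb K$.
- *Assumption IV.* The outputs satisfy $\|A^{(n)}_{k+1}-A^{(n)}_k\|^2\le1/k$ for all $k$ and $n$.
- *Assumption V.* Each $A^{(n)}_k$ is an interior point of $\mathbb K_n$.

As in the proof of [1], IV and V are hypotheses on the outputs, and the inner minimizations are over all of $\mathbb K_n$.

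**Theorem 1.** *Under Assumptions I–III, $f$ is differentiable at every point of $\mathbb K$. Almost surely on the event where Assumptions IV and V hold, the scheme of Section 3.2 satisfies*

$$\nabla f(\mathbf A_k)\to0\qquad\text{and}\qquad\operatorname{dist}\big(\mathbf A_k,\{\mathbf A\in\mathbb K:\nabla f(\mathbf A)=0\}\big)\to0 .$$

*Sketch of the proof*

*First step.* Fix a run and put $\varphi(D)=f([D])$. The point $D_t$ minimizes $g_t$, and we show that it nearly minimizes $g_t-\varphi$ at most times. The remaining times are so rare that $g_t$ travels only a finite total distance during them. Hence the output minimizes both $g$ and $g-\varphi$, for some accumulation point $g$ of $(g_t)$. At an interior point, this forces $\nabla\varphi=0$.

*Second step.* Each partial gradient therefore vanishes at a point within $\sqrt{N/k}$ of $\mathbf A_k$, and the continuity of $\nabla f$ concludes.

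The complete proof is given in Appendices A–C.

## 5. Extensions

The results of this section are not needed for Theorem 1.

### 5.1. Reuse of the samples

The notation of [1] can also be read as feeding one stored stream to every run. The frozen blocks then depend on the whole stream, so the next sample need not be independent of them. This reading is covered when the constraint sets are convex, a property that [1] uses implicitly in its inequality (F.1).

**Theorem 2.** *Suppose that $\mathbb K_1,\dots,\mathbb K_N$ are convex. Then Theorem 1 remains true if Assumption I is replaced by the following: $\mathbb S$ is compact, and the samples within each run are i.i.d. with law $\mathbb P$. The dependence between runs, and the choices made by the algorithm, may be arbitrary.*

The proof is in Appendix D. We make no claim when the samples are reused and the sets are also nonconvex.

### 5.2. Proximal term

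To encourage Assumption IV, [1] suggests adding $\rho\|D-A^{(n)}_k\|^2$ to the surrogates, for a fixed $\rho>0$. Theorem 1 holds for this variant under the same assumptions. Indeed, Appendix B applies once this term is added to $q_t$, $\widehat f_\infty$ and $\varphi$. It gives $\nabla\varphi(A^{(n)}_{k+1})=-2\rho(A^{(n)}_{k+1}-A^{(n)}_k)$ for the original $\varphi$. This tends to zero by Assumption IV, which is all that Appendix C requires.

## 6. Conclusion

The convergence theorem of [1] follows from two features of the averaged surrogate. It lives in a finite-dimensional space, so a variance computation controls its noise uniformly. It also moves by $O(1/t)$, so rare times do not affect its accumulation points. Like the original theorem, our results concern the idealized scheme. They do not establish Assumptions IV and V, nor the convergence of the implementation that updates all blocks after each sample.

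## Appendix A. Useful properties

The first property is Danskin's classical argument [12], included for completeness.

**Property 1.** *The code is continuous on $\mathbb S\times\mathbb K$. The function $f$ is differentiable at every point of $\mathbb K$, and $\nabla f$ is continuous on $\mathbb K$.*

*Proof.* Let $(\mathcal X',\mathbf A')\to(\mathcal X,\mathbf A)\in\mathbb S\times\mathbb K$, and let $\mathcal G'$ be any minimizing core at $(\mathcal X',\mathbf A')$. Every accumulation point of $\mathcal G'$ is a minimizing core at $(\mathcal X,\mathbf A)$. By compactness and uniqueness, $\mathcal G'\to\mathcal G:=\mathcal G(\mathcal X,\mathbf A)$, which proves the first claim. Taking $\mathcal X'=\mathcal X$, we have

$$F(\mathcal X,\mathcal G',\mathbf A')-F(\mathcal X,\mathcal G',\mathbf A)\le l(\mathcal X,\mathbf A')-l(\mathcal X,\mathbf A)\le F(\mathcal X,\mathcal G,\mathbf A')-F(\mathcal X,\mathcal G,\mathbf A).$$

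Since $\nabla_{\mathbf A}F$ is jointly continuous, both bounds equal $\langle\nabla_{\mathbf A}F(\mathcal X,\mathcal G,\mathbf A),\mathbf A'-\mathbf A\rangle+o(\|\mathbf A'-\mathbf A\|)$. Both are also $O(\|\mathbf A'-\mathbf A\|)$ uniformly in $\mathcal X\in\mathbb S$. Dominated convergence gives $\nabla f(\mathbf A)=\mathbb E\,\nabla_{\mathbf A}F(\mathcal X,\mathcal G(\mathcal X,\mathbf A),\mathbf A)$, which is continuous on $\mathbb K$. ∎

Now fix a run. We regard $q_t$ and $g_t$ as vectors in the space of polynomials of degree at most two in the entries of $D$. Let $|\cdot|$ be the Euclidean norm of the coefficients. By compactness, there is a deterministic constant $M$ such that $|q_t|\le M$, and such that every polynomial $p$ in this space is bounded in absolute value on $\mathbb K_n$ by $M|p|$. Hence

$$|g_t|\le M,\qquad |g_{t+1}-g_t|=\frac{|q_{t+1}-g_t|}{t+1}\le\frac{2M}{t+1}. \tag{A.1}$$

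**Property 2.** *The output of the run minimizes over $\mathbb K_n$ some accumulation point of $(g_t)$.*

*Proof.* If $D_t$ converges, pass to the limit in $g_t(D_t)\le g_t(D)$ along any convergent subsequence of $(g_t)$. Otherwise, refine the subsequence defining $(\tilde\xi,\tilde\eta)$ so that $c_t$ converges too. By (1), $g_t$ then tends to $\widehat f_\infty$ plus a constant. ∎

## Appendix B. Block-wise convergence

Fix a run, and recall that $\varphi(D)=f([D])$.

**Proposition 1.** *Almost surely, the following holds. If $g$ is an accumulation point of $(g_t)$ and $D^*$ is an interior point of $\mathbb K_n$ minimizing $g$ over $\mathbb K_n$, then $\nabla\varphi(D^*)=0$.*

*Proof.* Put $u_t=g_t(D_t)\in[0,M^2]$ and

$$\Delta_t=(g_t-\varphi)(D_t)-\min_{\mathbb K_n}(g_t-\varphi)\ \ge0 .$$

**First step: $\sum_t\Delta_t/(t+1)<\infty$ almost surely.**

Let $\bar q_t$ be the conditional expectation of $q_t$ given everything that precedes $\mathcal X_t$, including the frozen blocks and $D_{t-1}$. By Assumption I,

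$$\bar q_t(D)=\int F\big(\mathcal X,\mathcal G(\mathcal X,[D_{t-1}]),[D]\big)\,d\mathbb P(\mathcal X).$$

By the definition of $l$, we have $\bar q_t\ge\varphi$, with equality at $D_{t-1}$.

The vectors $\bar q_i-q_i$ are martingale differences, hence orthogonal in $L^2$, and their norms are at most $2M$. Therefore

$$\mathbb E\max_{\mathbb K_n}(\varphi-g_t)\le M\,\mathbb E\Big|\frac1t\sum_{i=1}^t(\bar q_i-q_i)\Big|\le\frac{2M^2}{\sqrt t}. \tag{B.1}$$

Next, $(t+1)u_{t+1}\le(t+1)g_{t+1}(D_t)=tu_t+q_{t+1}(D_t)$, and the last term has expectation $\mathbb E\varphi(D_t)$. Thus

$$\mathbb E\,[u_t-\varphi(D_t)]\le(t+1)(\mathbb Eu_t-\mathbb Eu_{t+1}). \tag{B.2}$$

Adding (B.1) and (B.2) gives

$$\frac{\mathbb E\Delta_t}{t+1}\le\mathbb Eu_t-\mathbb Eu_{t+1}+\frac{2M^2}{t^{3/2}}.$$

The partial sums of the right-hand side are bounded. So the nonnegative series $\sum_t\Delta_t/(t+1)$ has finite expectation, and is almost surely finite.

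**Second step: $D^*$ also minimizes $g-\varphi$.**

Fix an outcome for which the series converges, and let $g_{t_j}\to g$. By (1), $g$ is strictly convex. Since $D^*$ is interior, $\nabla g(D^*)=0$, and $D^*$ is the only minimizer of $g$.

Given $\varepsilon>0$, let $\tau_j$ be the first time $t\ge t_j$ with $\Delta_t\le\varepsilon$. It is finite because the harmonic series diverges. By (A.1),

$$|g_{\tau_j}-g_{t_j}|\le\sum_{t_j\le t<\tau_j}\frac{2M}{t+1}\le\frac{2M}{\varepsilon}\sum_{t\ge t_j}\frac{\Delta_t}{t+1}\longrightarrow0 .$$

So $g_{\tau_j}\to g$ uniformly on $\mathbb K_n$. Every accumulation point of $(D_{\tau_j})$ then minimizes $g$ over $\mathbb K_n$, whence $D_{\tau_j}\to D^*$. Passing to the limit in $\Delta_{\tau_j}\le\varepsilon$ yields

$$(g-\varphi)(D^*)\le\min_{\mathbb K_n}(g-\varphi)+\varepsilon .$$

As $\varepsilon$ is arbitrary, the interior point $D^*$ minimizes $g-\varphi$ over $\mathbb K_n$. Hence $\nabla\varphi(D^*)=\nabla g(D^*)=0$. ∎

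## Appendix C. Global convergence

*Proof of Theorem 1.* There are countably many runs, so almost surely Proposition 1 holds for all of them. Put

$$\mathbf A_{k,n}=(A^{(1)}_{k+1},\dots,A^{(n)}_{k+1},A^{(n+1)}_k,\dots,A^{(N)}_k).$$

Property 2, Assumption V and Proposition 1 give $\nabla_nf(\mathbf A_{k,n})=0$. Assumption IV gives $\|\mathbf A_{k,n}-\mathbf A_k\|\le\sqrt{N/k}$. By Property 1, $\nabla f$ is uniformly continuous on $\mathbb K$, so $\nabla_nf(\mathbf A_k)\to0$ for each $n$.

Every accumulation point of $(\mathbf A_k)$ is therefore stationary. Since $\mathbb K$ is compact, the stationary set is nonempty and the distance from $\mathbf A_k$ to it tends to zero. ∎

## Appendix D. Convergence with reused samples

*Proof of Theorem 2.* It suffices to show that $\Delta_t\to0$ almost surely in each run. The second step of Appendix B, with $\tau_j=t_j$, and Appendix C then apply. We use the stability estimate of [2] over windows of time, in the spirit of the ODE method [13].

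Choose $L$ such that $F(\mathcal X,\mathcal G,\cdot)$ is bounded by $L$ and $L$-Lipschitz on $\mathbb K$, for all $\mathcal X\in\mathbb S$ and $\mathcal G\in\mathbb K_{\mathcal G}$. The same then holds for $l(\mathcal X,\cdot)$ and $f$.

**First step: an event that depends only on the stream.** Let

$$\delta_t=\max_{\mathbf A\in\mathbb K}\Big|\frac1t\sum_{i=1}^tl(\mathcal X_i,\mathbf A)-f(\mathbf A)\Big|.$$

Hoeffding's inequality [14] states that the mean of $t$ i.i.d. variables in $[0,L]$ deviates from its expectation by more than $x$ with probability at most $2e^{-2tx^2/L^2}$. Apply it with $x=t^{-1/3}$ at each point of a $(1/t)$-net of $\mathbb K$ whose size is polynomial in $t$. It shows that the probabilities of the events $\{\delta_t>t^{-1/3}+2L/t\}$ are summable. By the Borel–Cantelli lemma, $\delta_t=O(t^{-1/3})$ almost surely. This bound covers all values of the frozen blocks at once, and the rest of the proof is deterministic.

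**Second step: a descent inequality.** Put $l_i(D)=l(\mathcal X_i,[D])$, $\varphi_t=\frac1t\sum_{i\le t}l_i$ and $e_t=(g_t-\varphi_t)(D_t)$. We have $q_i\ge l_i$, with equality at $D_{i-1}$, so $e_t\ge0$.

Let $1\le t\le i\le s$ and $h=1-t/s$. The function $g_i$ is $\lambda$-strongly convex, $D_i$ minimizes it over the convex set $\mathbb K_n$, and $g_t(D_t)\le g_t(D_i)$. Hence

$$\frac{i\lambda}2\|D_t-D_i\|^2\le i\big(g_i(D_t)-g_i(D_i)\big)\le\sum_{t<r\le i}\big(q_r(D_t)-q_r(D_i)\big)\le(i-t)L\|D_t-D_i\|,$$

so that $\|D_t-D_i\|\le2Lh/\lambda$. For $t<i\le s$, the function $q_i-l_i$ is $2L$-Lipschitz and vanishes at $D_{i-1}$. Thus $(q_i-l_i)(D_t)\le Ch$ with $C=4L^2/\lambda$, and averaging gives

$$(g_s-\varphi_s)(D_t)\le(1-h)e_t+Ch^2 .$$

Since $u_s\le g_s(D_t)$ and $\varphi_s(D_t)\le u_t-e_t+\delta_s+\delta_t$, we obtain

$$u_s+he_t\le u_t+\delta_s+\delta_t+Ch^2. \tag{D.1}$$

**Third step: two choices of window.** First take $t=j^4$ and $s=(j+1)^4$. Then $h\le4/j$, and (D.1) gives $u_{(j+1)^4}\le u_{j^4}+O(j^{-4/3})$. The nonnegative sequence $(u_{j^4})$ has summable upward increments, so it converges. By (A.1), $u_t-u_{j^4}=O(1/j)$ for $j^4\le t\le(j+1)^4$. Hence the whole sequence $(u_t)$ converges.

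Now take $s=\lceil t/(1-\varepsilon)\rceil$ with $0<\varepsilon<1$, and let $t\to\infty$. Then $h\to\varepsilon$, and (D.1) gives $\varepsilon\limsup_te_t\le C\varepsilon^2$. Letting $\varepsilon\to0$ shows that $e_t\to0$.

Finally, $g_t\ge\varphi_t$ implies $\Delta_t\le e_t+2\delta_t$, which tends to zero. ∎
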